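\documentclass[english]{scrartcl}

\usepackage{fullpage}
\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Asymptotic normality of variational sampling via a global inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\x{{\mathbf{x}}}
\def\u{{\mathbf{u}}}
\newcommand{\matphi}{\boldsymbol{\Phi}}

\begin{document}

\maketitle

\begin{abstract}
A short, self-contained proof is given of Roche's central limit
theorem for variational sampling. It rests on a lower bound for the
empirical Kullback-Leibler divergence that holds on the whole
parameter space and yields existence, consistency and the convergence
rate of the fit in one step. Subtracting two moment equations then
shows that the integration error equals that of importance sampling
applied to the residual of the best fit, up to a relative error that
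vanishes almost surely. From probability theory, only the strong law
of large numbers, the classical central limit theorem and Slutsky's
lemma are used. An integrability condition that is implicit in the
original theorem is made explicit, and an example shows that the
theorem is false without it.
\end{abstract}

\section{Introduction}

Many quantities of interest in Bayesian analysis are moments of a
distribution whose normalizing constant is unknown. Given a target
$p:\mathbb{R}^d\to\mathbb{R}_+$ and measurable features
$\phi:\mathbb{R}^d\to\mathbb{R}^n$, with $p$ and $p\phi$ integrable,
the task is to evaluate:
\begin{equation}
\label{eq:integral}
I(p)=\int p(\x)\phi(\x)\,d\x .
\end{equation}
Variational sampling (VS), introduced by Roche \cite{Roche-11}, fits
an exponential family to $p$ on $N$ sampled points and returns the
exact moments of the fit. The main theorem of that paper
\cite[Proposition~3.1]{Roche-11} says that the error has the same
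Gaussian limit as importance sampling (IS) applied to $p-q_\star$,
where $q_\star$ is the unknown best fit. Existing routes to such a
result fall into three groups, based on Taylor expansion, on limits of
convex functions, or on localization.

The proof sketched in \cite{Roche-11} belongs to the first group. It
obtains existence of the fit from a separate coercivity argument,
takes the asymptotics of the fitted parameter from a general theorem
of Shao \cite{Shao-89}, and transfers them to the integral by the
delta method.

The second group \cite{Haberman-89,Niemiro-92,Hjort-93,Brunel-25}
contains the simplest general argument that we know of, due to Hjort
and Pollard \cite{Hjort-93}. One rescales the parameter by $\sqrt N$
and expands the objective pointwise. A first lemma turns pointwise
convergence of random convex functions into locally uniform
convergence, a second one passes to the minimizers, and the delta
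method is again needed to reach (\ref{eq:integral}). Their Basic
Corollary can be applied to VS in this way. Their ready-made
Theorem~2.1 needs second moments that VS may lack, see
Section~\ref{sec:narrow}.

Arguments in the third group control the Hessian over a ball and trap
the minimizer inside it, using a fixed point theorem
\cite{Kuchibhotla-18} or convexity \cite{Bach-10,Lerasle-26}. They are
relevant here because the VS objective has the form of a weighted
Poisson regression loss. Closest to our proof are two global
estimates. Owen \cite{Owen-90} bounds the Lagrange multiplier of
empirical likelihood through a rational inequality involving the
largest observation. Vuffray et al.\ \cite[Lemma~5]{Vuffray-16} bound
an exponential loss with $\pm1$-valued features from below using
$e^t-1-t\geq t^2/(2+|t|)$.

This paper borrows the latter inequality and adapts it to unbounded
features by dividing each term of the Gram matrix by $1+|\phi|$. The
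law of large numbers for this one matrix then controls the objective
at all parameter values at once. The resulting proof needs no
convergence lemma for convex functions, no argmin lemma or fixed point
theorem, and no separate consistency step. Since the integration error
is compared directly with the IS error, it needs neither a matrix
inversion nor the delta method. It also gives an almost sure statement
that holds when the variance is infinite.

\section{Variational sampling}
\label{sec:vs}

We follow the notation of \cite{Roche-11}, write $|\cdot|$ for the
Euclidean norm and the associated operator norm, and omit $d\x$ from
integrals. Given points $\x_1,\ldots,\x_N$, weights $w_k>0$ and a
window function $\pi>0$, consider the integration rule:
$$
S_N[f]=\sum_{k=1}^N w_k\frac{f(\x_k)}{\pi(\x_k)} .
$$
Let $q_\theta=e^{\theta^\top\phi}$ for $\theta\in\mathbb{R}^n$. The
generalized Kullback-Leibler (KL) divergence and its sampled version
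are:
$$
L_\star(\theta)=D(p\|q_\theta)=\int\ell_\theta,
\qquad
L(\theta)=S_N[\ell_\theta],
\qquad\text{where}\quad
\ell_\theta=p\log\frac{p}{q_\theta}-p+q_\theta\geq0
$$
and $0\log0=0$. VS computes $\hat\theta=\arg\min L$ and outputs $\hat
I(p)=I(q_{\hat\theta})$. We denote by $\matphi$ the $N\times n$ matrix
with rows $\phi(\x_k)^\top$.

\subsection{Recentered KL divergence}

Suppose that $L_\star$ attains a finite minimum at $\theta_\star$, and
put $q_\star=q_{\theta_\star}$ and $\rho(t)=e^t-1-t$. Since
$q_{\theta_\star+h}=q_\star e^{h^\top\phi}$, we have the pointwise
identities:
\begin{align}
\label{eq:loss}
\ell_{\theta_\star+h}-\ell_{\theta_\star}
&=q_\star\,\rho(h^\top\phi)-(p-q_\star)\,h^\top\phi,\\
\label{eq:fit}
q_{\theta_\star+h}-q_\star
&=q_\star\,\rho(h^\top\phi)+q_\star\,h^\top\phi.
\end{align}
We need one bound on $\rho$ from each side. For $u\geq0$, we have
$e^u-1\geq1-e^{-u}\geq u/(1+u)$, so that
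$$
\rho(t)\geq\int_0^{|t|}\frac{u}{1+u}\,du\geq\frac{t^2}{2(1+|t|)} .
$$
As $1+|h^\top\phi|\leq(1+|h|)(1+|\phi|)$, this gives:
\begin{equation}
\label{eq:lower}
\rho(h^\top\phi)\geq\frac{1}{1+|h|}\cdot\frac{(h^\top\phi)^2}{2(1+|\phi|)}
\qquad\text{for all }h\in\mathbb{R}^n .
\end{equation}
In the other direction, for any $r>0$ the exponential series gives:
\begin{equation}
\label{eq:upper}
\rho(h^\top\phi)\leq\sum_{j\geq2}\frac{|h|^j|\phi|^j}{j!}
\leq\frac{|h|^2}{r^2}\,e^{r|\phi|}
\qquad\text{for }|h|\leq r .
\end{equation}

\subsection{Minimization}

The minimizer of $L$ is controlled by two sample averages:
$$
Z_N=S_N[(p-q_\star)\phi],
\qquad
G_N=S_N\Big[\frac{q_\star\,\phi\phi^\top}{2(1+|\phi|)}\Big].
$$
Let $\lambda_N$ be the smallest eigenvalue of $G_N$. The next
statement is deterministic.

\begin{proposition}
\label{prop:min}
If $|Z_N|<\lambda_N$, then $L$ has a unique minimizer $\hat\theta$, and
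\begin{equation}
\label{eq:radius}
|\hat\theta-\theta_\star|\leq\frac{|Z_N|}{\lambda_N-|Z_N|}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eq:loss}) and (\ref{eq:lower}), for every $h\in\mathbb{R}^n$,
\begin{equation}
\label{eq:global}
L(\theta_\star+h)-L(\theta_\star)\geq\frac{\lambda_N|h|^2}{1+|h|}-|Z_N|\,|h| .
\end{equation}
This is positive when $|h|>|Z_N|/(\lambda_N-|Z_N|)$, so the continuous
function $L$ attains its global minimum in the closed ball
(\ref{eq:radius}). Since $\lambda_N>0$, the vectors $\phi(\x_k)$ span
$\mathbb{R}^n$. Hence $L$, which is an affine function plus a positive
combination of the $e^{\theta^\top\phi(\x_k)}$, is strictly convex,
and the minimizer is unique.
\end{proof}

\section{Monte Carlo convergence}
\label{sec:mc}

From now on, $\pi$ is a probability density, the points
$\x_1,\x_2,\ldots$ are drawn independently from $\pi$, and $w_k=1/N$.
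For integrable $f$, the strong law of large numbers states that
$S_N[f]\to\int f$ almost surely. If $f$ is vector-valued with $\int
f=0$ and $\int|f|^2/\pi<\infty$, the central limit theorem states that
$\sqrt N S_N[f]$ converges in distribution to $\mathcal N(0,\int
ff^\top/\pi)$.

The argument in \cite{Roche-11} expands $I(q_\theta)$ around
$\theta_\star$, and so presupposes that this integral exists
nearby. We record this as:
\begin{equation}
\label{eq:interior}
q_\theta\ \text{is integrable for all $\theta$ in a neighborhood of }\theta_\star .
\end{equation}
Condition (\ref{eq:interior}) asks for no more than that, and it is
automatic for the Gaussian family.\footnote{The function $q_\star$ is
always integrable, because $q_\star\leq2\ell_{\theta_\star}+2p\log2$.
Thus (\ref{eq:interior}) holds whenever $\{\theta:\int
q_\theta<\infty\}$ is open, as it is for Gaussians. In general, the
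bound $q_{\theta_\star+h}\leq|\phi|\,q_{\theta_\star+h}+e^{|h|}q_\star$
shows that $q_\theta$ is integrable wherever $I(q_\theta)$ exists.}
Section~\ref{sec:boundary} shows that it cannot be dropped. On the
event that $\hat\theta$ or $\hat I(p)$ is undefined, we give it an
arbitrary fixed value. Conclusion (\ref{eq:clt}) below is Roche's
theorem.

\begin{proposition}
\label{prop:clt}
Assume that $L_\star$ attains a finite minimum at a point
$\theta_\star$ satisfying (\ref{eq:interior}), and that $\matphi$ has
rank $n$ with positive probability for some $N$. Then, almost surely,
$\hat\theta$ and $\hat I(p)$ are well defined for all large $N$,
$Z_N\to0$, and
\begin{equation}
\label{eq:equiv}
\hat I(p)-I(p)=Z_N+o(|Z_N|).
\end{equation}
If, in addition, the matrix $\Sigma$ below is finite, then:
\begin{equation}
\label{eq:clt}
\sqrt N\,[\hat I(p)-I(p)]\stackrel{d}{\to}\mathcal N(0,\Sigma),
\qquad
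\Sigma=\int\frac{(p-q_\star)^2}{\pi}\,\phi\phi^\top .
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eq:interior}), for some $r>0$ the function $q_\star
e^{2r|\phi|}\leq\sum_{\sigma\in\{-1,1\}^n}q_{\theta_\star+2r\sigma}$
is integrable. Hence so are $q_\star|\phi|^2$ and
$E=r^{-2}(1+|\phi|)\,q_\star e^{r|\phi|}$. Integrating (\ref{eq:loss})
and using (\ref{eq:upper}), we get for $|h|\leq r$:
$$
0\leq L_\star(\theta_\star+h)-L_\star(\theta_\star)
\leq|h|^2\int E-h^\top[I(p)-I(q_\star)] .
$$
The linear term must vanish, so $I(q_\star)=I(p)$.

The strong law now gives, almost surely:
\begin{equation}
\label{eq:lln}
Z_N\to0,\qquad G_N\to G,\qquad
H_N:=S_N[q_\star\phi\phi^\top]\to H,\qquad S_N[E]\to\int E,
\end{equation}
where $G=\int q_\star\phi\phi^\top/(2+2|\phi|)$ and $H=\int
q_\star\phi\phi^\top$. The matrix $G$ is positive definite: if
$\u^\top G\u=0$, then $\u^\top\phi=0$ almost everywhere, so
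$\matphi\u=0$ almost surely and $\u=0$. Fix a sample sequence
satisfying (\ref{eq:lln}). Since $\lambda_N$ has a positive limit,
Proposition~\ref{prop:min} applies for all large $N$ and gives
$h:=\hat\theta-\theta_\star=O(|Z_N|)$. In particular $|h|\leq r$
eventually, and then $\hat I(p)$ exists.

The equation $\nabla L(\hat\theta)=0$ reads
$S_N[q_{\hat\theta}\phi]=S_N[p\phi]$. Using this and
$I(q_\star)=I(p)$, followed by (\ref{eq:fit}), we obtain:
\begin{align}
\label{eq:sampled}
Z_N&=S_N[(q_{\hat\theta}-q_\star)\phi]
=H_Nh+S_N[q_\star\,\rho(h^\top\phi)\,\phi],\\
\label{eq:exact}
\hat I(p)-I(p)&=\int(q_{\hat\theta}-q_\star)\phi
=Hh+\int q_\star\,\rho(h^\top\phi)\,\phi .
\end{align}
Subtracting and applying (\ref{eq:upper}) and (\ref{eq:lln}) proves
(\ref{eq:equiv}):
$$
|\hat I(p)-I(p)-Z_N|
\leq|H-H_N|\,|h|+\Big(S_N[E]+\int E\Big)|h|^2=o(|Z_N|).
$$
If $\Sigma$ is finite, then $\sqrt NZ_N\stackrel{d}{\to}\mathcal
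N(0,\Sigma)$ by the central limit theorem for $f=(p-q_\star)\phi$, and
(\ref{eq:clt}) follows from (\ref{eq:equiv}) by Slutsky's lemma.
\end{proof}

The two corollaries stated in \cite{Roche-11} can be read off the same
equations. Let $\Sigma$ be finite and $\xi\sim\mathcal
N(0,\Sigma)$. Since $H\succeq2G$ is invertible, (\ref{eq:sampled})
gives $h=H^{-1}Z_N+o(|Z_N|)$. Also, starting the series in
(\ref{eq:upper}) at $j=3$ shows that $D(q_\star\|q_{\hat\theta})=\int
q_\star\rho(h^\top\phi)=\frac12h^\top Hh+O(|h|^3)$. Therefore:
$$
\sqrt N(\hat\theta-\theta_\star)\stackrel{d}{\to}
\mathcal N(0,H^{-1}\Sigma H^{-1}),
\qquad
N\,D(q_\star\|q_{\hat\theta})\stackrel{d}{\to}\tfrac12\,\xi^\top H^{-1}\xi .
$$
The second limit is random, and its mean is the constant
$\frac12{\rm trace}(\Sigma H^{-1})$ given in \cite{Roche-11} for the
excess KL divergence.

Independence enters the proof of (\ref{eq:equiv}) only through the
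four limits (\ref{eq:lln}). The same expansion thus holds for any
sequence of rules with positive weights, random or deterministic, that
satisfies (\ref{eq:lln}) with $G$ positive definite. It is analogous
to the asymptotic equivalence of calibration and regression estimators
in survey sampling \cite{Deville-92}.

\section{Examples}

Two examples in dimension $d=1$ clarify the role of the assumptions.

\subsection{Narrow window}
\label{sec:narrow}

Take $\phi=(1,x,x^2)^\top$ and $p=g+f$, where $g$ is the standard
normal density and $f$ is nonzero, compactly supported, and satisfies
$|f|\leq g/2$ and $\int f\phi=0$. By (\ref{eq:loss}) centered at $g$,
the best fit is $q_\star=g$. Let $\pi$ be the centered normal density
with variance $1/4$. Then $\Sigma$ is finite and
Proposition~\ref{prop:clt} applies. However, $q_\star^2/\pi$ is
proportional to $e^{x^2}$, so the remainder
$q_\star\rho(h^\top\phi)/\pi$ has infinite variance under $\pi$ for
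every $h\neq0$. Theorem~2.1 of \cite{Hjort-93}, which requires this
variance to be $o(|h|^2)$, does not cover the example.

\subsection{Boundary optimum}
\label{sec:boundary}

Consider now the even probability density:
$$
g(x)=\frac{3}{2\,(e+|x|)\log^4(e+|x|)}\leq\frac{3}{2e}<1 .
$$
Take $n=1$, $\phi=\log g$, $\pi=g$ and $p=(1+\frac12\,{\rm
sign}\,x)\,g$. Then $q_\theta=g^\theta$ is integrable iff
$\theta\geq1$, and $\int g\phi^2<\infty$ because
$|\phi|=O(\log(e+|x|))$. As $(p-g)\phi$ is odd, (\ref{eq:loss})
centered at $g$ shows that $\theta_\star=1$ is the unique minimizer of
$L_\star$. The minimum is finite, $\matphi$ always has rank one, and
$\Sigma=\frac14\int g\phi^2$ is finite. All the assumptions of
Proposition~\ref{prop:clt} thus hold, except (\ref{eq:interior}).

Since $p>0$ and $\phi<0$, the function $L$ is strictly convex and
tends to infinity in both directions, so $\hat\theta$ exists. The
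derivative $L'(1)=-\frac1{2N}\sum_k{\rm sign}(x_k)\,\phi(x_k)$ has a
symmetric distribution without atoms. For every $N$, we therefore have
$\hat\theta<1$ with probability $1/2$, and on that event $\int
q_{\hat\theta}\phi=-\infty$. No fixed value assigned to $\hat I(p)$ on
this event can restore (\ref{eq:clt}), as it would create an atom of
mass at least $1/2$.

\section{Conclusion}

The central limit theorem for VS reduces to two elementary bounds on
$e^t-1-t$. The lower bound gives the global inequality
(\ref{eq:global}), which shows that the fit exists and lies within
$O(|Z_N|)$ of the optimum. The upper bound shows that the moment
equations (\ref{eq:sampled}) and (\ref{eq:exact}) differ by
$o(|Z_N|)$. The finiteness of $\Sigma$ is used only in the last line,
to apply the classical central limit theorem to $Z_N$.

\begin{thebibliography}{99}

\bibitem{Bach-10}
F.~Bach. Self-concordant analysis for logistic regression.
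{\em Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem{Brunel-25}
V.-E.~Brunel. Asymptotics of constrained $M$-estimation under
convexity. arXiv:2511.04612, 2025.

\bibitem{Deville-92}
J.-C.~Deville and C.-E.~S\"arndal. Calibration estimators in survey
sampling. {\em Journal of the American Statistical Association},
87(418):376--382, 1992.

\bibitem{Haberman-89}
S.~J.~Haberman. Concavity and estimation.
{\em Annals of Statistics}, 17(4):1631--1661, 1989.

\bibitem{Hjort-93}
N.~L.~Hjort and D.~Pollard. Asymptotics for minimisers of convex
processes. Preprint, 1993; arXiv:1107.3806.

\bibitem{Kuchibhotla-18}
A.~K.~Kuchibhotla. Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172, 2018.

\bibitem{Lerasle-26}
Matthieu Lerasle and Antoine Roche. Finite sample behavior of the
maximum likelihood estimator in the Poisson model under Gaussian
design. arXiv:2609.34757, 2026.

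\bibitem{Niemiro-92}
W.~Niemiro. Asymptotics for $M$-estimators defined by convex
minimization. {\em Annals of Statistics}, 20(3):1514--1533, 1992.

\bibitem{Owen-90}
A.~Owen. Empirical likelihood ratio confidence regions.
{\em Annals of Statistics}, 18(1):90--120, 1990.

\bibitem{Roche-11}
Alexis Roche. Approximate inference via variational sampling.
arXiv:1105.1508, 2011; version of October 7, 2013.

\bibitem{Shao-89}
J.~Shao. Monte Carlo approximations in Bayesian decision theory.
{\em Journal of the American Statistical Association},
84(407):727--732, 1989.

\bibitem{Vuffray-16}
M.~Vuffray, S.~Misra, A.~Y.~Lokhov, and M.~Chertkov. Interaction
screening: efficient and sample-optimal learning of Ising models. In
{\em Advances in Neural Information Processing Systems}, 2016;
arXiv:1605.07252.

\end{thebibliography}

\end{document}
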